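# Debiased Occupancy-based Policy Gradient: Minimax Estimation, Convergence, and Optimality under Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

When offline data cover only part of an MDP, a policy can be improved by following the gradient of its smooth-clipped return. Huang and Jiang (2024) estimate this gradient with a sample size that scales as $H^8C^2$ times a product of function class complexities, where $H$ is the horizon and $C$ is the clipping threshold. Their guarantee requires a density model and two Bellman-complete classes. We reduce $H^8C^2$ to $H^4C$, move all function class complexity to a lower-order term, replace completeness with realizability, and remove the density model. A matching lower bound determines the sample complexity up to an absolute constant at small error. We also show that a small perturbation of the objective gives global convergence without the all-policy coverage assumed in their analysis.

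## 1 Introduction

Offline policy gradient (PG) methods must evaluate policies that leave the support of the data. Occupancy functions offer a direct remedy: discard, at each timestep, the probability mass that exceeds a multiple of the data distribution [HCJ23]. The return of the remaining mass is a pessimistic objective that is well defined for any dataset.

Huang and Jiang [HJ24] smooth this clipping and estimate the resulting gradient without modeling value functions. For their smooth minimum with sharpness $b$, and equal thresholds across timesteps, their main result (Thm. 4.1) attains error $\varepsilon$ with probability $1-\delta$ from

$$
n=\widetilde O\left(\frac{p\,\mathsf d_{\mathcal G}\,H^8G^2C^2b^2\log(|\mathcal W||\mathcal F|/\delta)}{\varepsilon^2}\right) \tag{1}
$$

samples per timestep. Here $p$ is the parameter dimension and $G$ bounds the policy score. The class $\mathcal F$ must contain the data densities. The weight class $\mathcal W$ and the gradient class $\mathcal G$, of pseudodimension $\mathsf d_{\mathcal G}$, must be closed under Bellman-type updates. Their global guarantee also needs all-policy coverage or a bound on a policy-dependent mismatch coefficient, and they ask whether this can be relaxed.

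Their estimator plugs fitted functions into the gradient formula, so every regression error enters at first order. We cancel these errors with critics built from the occupancy classes themselves. The critics need not approximate any value function. Related work is discussed in App. A, and our results are as follows.

1. **Estimation** (Sec. 3). Under realizability alone, with classes of pseudodimension $\mathsf d$, it suffices to take
$$
n=O\left(\frac{pH^4G^2Cb^2\log(2/\delta)}{\varepsilon^2}\right)+\widetilde O\left(\frac{\sqrt p\,H^7GCb^2(\mathsf d+\log(1/\delta))}{\varepsilon}\right). \tag{2}
$$
For $b\ge H$, the first term is necessary, even with two states per timestep.

2. **Optimization** (Sec. 4). Under policy class conditions of the kind used in [HJ24], gradient ascent competes with the smooth-clipped return of a comparator policy for any data distribution. It therefore competes with the true return when that one policy is covered.

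## 2 Preliminaries

**Markov decision process.** The MDP has horizon $H\ge2$, disjoint state layers $\mathcal S^0,\dots,\mathcal S^H$, transitions $P$, initial distribution $d_0$, and rewards $r=R(s,a,s')\in[0,1]$. The state and action spaces are finite but arbitrarily large. A policy $\pi$ has occupancies $d_h^\pi$ and return $J(\pi)$. Policies $\pi_\theta$ are differentiable in $\theta\in\Theta\subset\mathbb R^p$, where $\Theta$ is closed, convex, and contained in the ball of radius $B$.

**Assumption 2.1.** $\|\nabla\log\pi_\theta(a|s)\|_\infty\le G$ for all $\theta,s,a$.

**Offline data.** For $h<H$, the dataset $\mathcal D_h$ contains i.i.d. tuples $(s,a,s',r)$ with $s\sim d_h^D$ and $a\sim\pi_h^D(\cdot|s)$. The datasets are independent and $\pi^D$ is known. As in Alg. 5 of [HJ24], $d_0^D=d_0$. The other distributions $d_h^D$ are unknown and arbitrary. We write $\mathbb E_h$ for expectation over a fresh tuple, holding fitted functions fixed.

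**Smooth clipping.** Fix $b\ge2$ and thresholds $C^{\mathbf s},C^{\mathbf a}\ge1$, and let $C=C^{\mathbf s}C^{\mathbf a}$. We use the clipping function of [HJ24, Prop. 4.3],
$$\sigma(x,c)=(x^{-b}+c^{-b})^{-1/b},$$
which is zero if either argument is zero. It is homogeneous and at most $\min\{x,c\}$. In $x$, it is nondecreasing, concave, and 1-Lipschitz.

Set $c_h=C^{\mathbf s}d_h^D$, $\widetilde\pi_h=\sigma(\pi,C^{\mathbf a}\pi_h^D)$, and $x_0=d_0$. Recursively define
$$
y_h=\sigma(x_h,c_h),\qquad \mathbb P_h(s,a,s')=y_h(s)\widetilde\pi_h(a|s)P(s'|s,a),\qquad x_{h+1}(s')=\sum_{s,a}\mathbb P_h(s,a,s').
$$
Thus $x_h$ is the smooth-clipped occupancy $\widetilde d_h^\pi$ of [HJ24]. The objective is $\widetilde J(\pi)=\sum_{h<H}\mathbb P_h[r]\le J(\pi)$, where $\mathbb P_h[f]=\langle\mathbb P_h,f\rangle$. We write $\|f\|_\mu^2=\langle\mu,f^2\rangle$. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants.

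**Computational oracles.** We use online squared-loss regression. The oracle is given a class of functions with values in an interval $I\subseteq[-M,M]$. In round $k\le n$ it outputs an $I$-valued predictor $f_k$. It then receives an i.i.d. input $z_k$, a weight $\omega_k\in[0,C]$, and a label $\ell_k\in[-M,M]$. Weights and labels may depend on the past.

Let $\delta_0=\delta/(40pH)$. The oracle has *regret* $\mathsf R$ if, for each fixed $f$ in the class, with probability at least $1-\delta_0$,
$$
\sum_k\omega_k\big[(f_k(z_k)-\ell_k)^2-(f(z_k)-\ell_k)^2\big]\le CM^2\mathsf R .
$$
For a class of size $N$, exponentially weighted averaging has $\mathsf R=8\log N$ by exp-concavity [CL06].

## 3 Offline Gradient Estimation

### 3.1 Occupancy shares

Clipping depends on $x_h$ and $c_h$ only through their ratio. We therefore model the *share* $\eta_h=x_h/(x_h+c_h)$, which lies in $[0,1]$ even where the data have no mass. For $u\in[0,1]$, let
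$$
\varphi(u)=\frac{u}{(u^b+(1-u)^b)^{1/b}},\qquad \kappa(u)=\varphi(1-u),\qquad \chi(u)=\kappa(u)^b .
$$
Then $\varphi^b+\kappa^b=1$, and
$$
y_h=\varphi(\eta_h)c_h=\kappa(\eta_h)x_h,\qquad \partial_x\sigma(x_h,c_h)=\kappa(\eta_h)\chi(\eta_h). \tag{3}
$$

**Normalization.** To describe the estimator, fix a policy and a coordinate $i$. Divide rewards by $H$, and write $\dot f=(HG)^{-1}\partial f/\partial\theta^i$. Define
$$
\psi_h=\dot{\widetilde\pi}_h/\widetilde\pi_h,\qquad g_h=\dot x_h/x_h,\qquad \gamma_h(s,a)=\chi(\eta_h(s))g_h(s)+\psi_h(s,a),
$$
with $\psi_h=0$ where $\widetilde\pi_h=0$. The function $\psi_h$ is known, and $|\psi_h|\le1/H$. The chain rule gives $\dot{\mathbb P}_h=\gamma_h\mathbb P_h$, which yields the recursion of [HJ24, Lem. 4.2]:
$$
g_{h+1}(s')=\mathbb P_h[\gamma_h\mid s']. \tag{4}
$$
In particular, $|g_h|\le h/H$. The target is $\dot J:=\sum_h\mathbb P_h[\gamma_hr]\in[-1,1]$. Multiplying it by $GH^2$ gives coordinate $i$ of $\nabla\widetilde J$ in the original units.

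**Assumption 3.1** (Realizability)**.** For $1\le h<H$, we are given a $[0,1]$-valued class $\mathcal E_h\ni\eta_h$ and, for each coordinate, a $[-1,1]$-valued class $\mathcal G_h\ni g_h$. Where $\eta_h$ or $g_h$ is $0/0$, any value is allowed.

The conditions behind Eq. (1) imply Asm. 3.1. Inducting from the initialization, completeness places $g_h$ in the rescaled gradient class. It also places $w=x_h/f'$ in $\mathcal W$, where $f'\in\mathcal F$ is the next-state density of $\mathcal D_{h-1}$. Hence $\eta_h=wf'/(wf'+C^{\mathbf s}f)$ with $f=d_h^D\in\mathcal F$. The resulting classes have pseudodimension at most $\max\{\mathsf d_{\mathcal G},\log_2(|\mathcal W||\mathcal F|^2)\}$.

### 3.2 Debiased estimator and analysis

Define
$$
\iota=\mathsf R+\log\frac1{\delta_0},\qquad \lambda=\frac1{2H(2+H\log n)},\qquad \zeta^2=\frac{HC\iota}{\lambda n},\qquad Z_h=\frac{C^{\mathbf s}\widetilde\pi_h}{\pi_h^D}\le C .
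$$
The estimator fits $\widehat w_h\approx\varphi(\eta_h)$, $\widehat\eta_h\approx\eta_h$, and $\widehat g_h\approx g_h$. Write $\widehat\varphi_h,\widehat\kappa_h,\widehat\chi_h$ for $\varphi,\kappa,\chi$ evaluated at $\widehat\eta_h$, and set
$$\widehat\rho_h=Z_h\widehat w_h,\qquad \widehat\gamma_h=\widehat\chi_h\widehat g_h+\psi_h.$$
The symbols $\dot Q,\dot q,\dot V,\dot U$ below name separate fitted functions. They are not obtained by differentiation.

---

**Algorithm 1** Debiased occupancy-based gradient estimation

Split each $\mathcal D_h$ into eight folds of size $n$. Steps 1 and 2 use two folds each, and Steps 3–5 use one each. The last fold is reserved for implementing the oracle. All coordinates share these folds.

In Steps 1 and 2, a fair coin chooses the type of each round. A *data round* takes a fresh state $z=s$ from $\mathcal D_h$. A *flow round* takes a fresh $(s,a,s')$ from $\mathcal D_{h-1}$ and sets $z=s'$.

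Initialize $\widehat\eta_0=\eta_0=1/(1+C^{\mathbf s})$, $\widehat w_0=\varphi(\eta_0)$, and $\widehat g_0=0$. Run Steps 1–3 for $h=1,\dots,H-1$.

1. **Weights.** Run the oracle on $\{\log\max(\varphi(u),n^{h-H}):u\in\mathcal E_h\}$, with range $[(h-H)\log n,0]$.
   - Data rounds have weight $C^{\mathbf s}e^{f_k(z)}$ and label $f_k(z)-1/\lambda$.
   - Flow rounds have weight $\widehat\rho_{h-1}(s,a)(1-e^{bf_k(z)})^{1/b}$ and label $f_k(z)+1/\lambda$.

   Set $\widehat w_h=\frac1n\sum_ke^{f_k}$.

2. **Shares.** Run the oracle on $\mathcal E_h$. Data rounds have weight $C^{\mathbf s}$ and label $0$. Flow rounds have weight $\widehat\rho_{h-1}(s,a)$ and label $1$. Set $\widehat\eta_h=\frac1n\sum_kf_k$.

3. **Scores.** Run the oracle on $\mathcal G_h$ using only flow rounds. Use weight $\widehat\rho_{h-1}(s,a)$ and label $f_k(s')-(f_k(s')-\widehat\gamma_{h-1}(s,a))/\lambda$. Set $\widehat g_h=\frac1n\sum_kf_k$.

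4. **Critics.** Define the following $[-4,4]$-valued class of functions of $(s,a)$:
$$
\mathcal T_h=\big\{0,\ \pm(\varphi(u)-\widehat w_h),\ \pm\big(\varphi(u)(\chi(u)f+\psi_h)-\widehat w_h\widehat\gamma_h\big):u\in\mathcal E_h,\ f\in\mathcal G_h\big\}.
$$
For a target $Y(s,a,s')$ in a closed interval $I\subseteq[-1,1]$, the routine $\mathrm{Critic}_h(Y,I)$ runs the oracle on $\mathcal T_h$ with tuples from $\mathcal D_h$. It sets $q_k=\mathrm{Proj}_I(f_k/(\zeta^2\widehat w_h))$, uses weight $Z_h$ and label $(Y-q_k)/\lambda$, and returns $\frac1n\sum_kq_k$.

   Let $b_h=b+2-h/H$ and $V_H=\dot V_H=0$. For $h=H-1,\dots,0$, put $Y_h=r+V_{h+1}(s')$ and $\dot Y_h=\dot V_{h+1}(s')$. Set $Q_0=\dot Q_0=0$, and for $h\ge1$ set
$$
Q_h=\mathrm{Critic}_h\big(Y_h,[0,1-\tfrac hH]\big),\qquad
\dot Q_h=(b+2)\,\mathrm{Critic}_h\Big(\tfrac{\dot Y_h}{b+2},\big[-\tfrac{b_{h+1}}{b+2},\tfrac{b_{h+1}}{b+2}\big]\Big).
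$$
   Then, suppressing the subscript $h$, define
$$
q=\sum_a\widetilde\pi Q,\qquad \dot q=\sum_a\widetilde\pi(\dot Q+\psi Q),\qquad j=(b+1)\widehat\chi\,\widehat g\,q,
$$
$$
V=\widehat\kappa\widehat\chi q,\qquad \dot V=\widehat\kappa\big(\widehat\chi\dot q-(1-\widehat\chi)j\big),\qquad \dot U=\widehat\varphi(1-\widehat\chi)(\dot q+j).
$$

5. **Output.** For each $h$, average
$$
\xi_h=C^{\mathbf s}\dot U_h(s)+\widehat\rho_h\big[\dot Y_h-\dot Q_h+\widehat\gamma_h(Y_h-Q_h)\big]
$$
over a fresh fold of $\mathcal D_h$. Sum over $h$, project onto $[-1,1]$, and multiply by $GH^2$.

---

The labels in Steps 1 and 3 exaggerate the residual by $1/\lambda$. This makes each fit nearly nonexpansive toward the true function, which replaces completeness.

Step 4 serves two purposes. Its residuals are nearly orthogonal to the weight errors, which removes first-order bias. It also controls the correlation between each critic and its own residual, which makes the variances telescope. The term $\dot U$ corrects for the objective's dependence on the unknown data distribution.

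**Theorem 3.1.** *Suppose Asms. 2.1 and 3.1 hold and $n\ge3$. With probability at least $1-\delta$, Alg. 1 satisfies*
$$
\|\widehat\nabla\widetilde J(\pi)-\nabla\widetilde J(\pi)\|_2\lesssim\sqrt p\,GH^2\left(b\sqrt{\frac{C\log(2/\delta)}n}+\frac{b^2H^5C\,\iota\log n}{n}\right).
$$
*If the classes in Asm. 3.1 have pseudodimension at most $\mathsf d$, the oracles can be implemented with $\iota\lesssim\mathsf d\log n+\log(pH/\delta)$. The sample size in Eq. (2) then suffices for error $\varepsilon$.*

The first term of Eq. (2) improves Eq. (1) by $H^4C$ and by both complexity factors. Up to logarithms, the second term is below Eq. (1) whenever $\varepsilon\le\sqrt p\,GHC$. It is below the first term once $\varepsilon\le\sqrt p\,G/(H^3\mathsf d)$, again up to logarithms.

**Computational efficiency.** Alg. 1 uses $O(pHn)$ oracle rounds and $\mathrm{poly}(p,H,n,|\mathcal A|)$ predictor evaluations. Online regression is a stronger primitive than the batch regression used in [HJ24]. Our generic implementation for bounded pseudodimension enumerates $n^{O(\mathsf d)}$ functions.

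### 3.3 Lower bound

We consider $b\ge H$. Up to a constant, this is the range in which the $O(H^2/b)$ smoothing bias bound of [HJ24, Prop. 4.4] is informative.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $b\ge H\ge6$, $C^{\mathbf s},C^{\mathbf a}\ge2$, $\delta\le1/8$, and $\varepsilon\le c_0\sqrt p\,GH^2$. There are two MDPs with two actions and two states per layer, sharing their rewards, $d^D$, $\pi^D$, and a policy class satisfying Asm. 2.1, such that any estimator with error at most $\varepsilon$ with probability $1-\delta$ on both needs*
$$
n\gtrsim\frac{pH^4G^2Cb^2\log(1/\delta)}{\varepsilon^2}
$$
*samples per timestep.*

Classes of size two realize both instances, so Thms. 3.1 and 3.2 match up to an absolute constant for small $\varepsilon$. Completeness cannot improve the rate, since tabular classes are complete on these instances and have pseudodimension two.

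## 4 Offline Policy Optimization

We return to the original units. Given a $\beta$-smooth objective and a tolerance $\varepsilon_g$, fix an $\varepsilon_g/(2\beta)$-net of $\Theta$. Run
$$\theta^{(t+1)}=\mathrm{Proj}_\Theta\big(\theta^{(t)}+\widehat\nabla_t/\beta\big)$$
for $T=\lceil\beta H/\varepsilon_g^2\rceil$ iterations, where $\widehat\nabla_t$ is the estimate at the net point nearest $\theta^{(t)}$. All iterations use the same data and coins. Return the iterate that follows the shortest step.

**Stationary convergence.** Thm. 3.1 gives the following guarantee.

**Corollary 4.1.** *Suppose $\widetilde J$ is $\beta$-smooth and Asms. 2.1 and 3.1 hold throughout $\Theta$, with pseudodimension $\mathsf d$. With probability at least $1-\delta$, we have $\frac1T\sum_t\beta^2\|\theta^{(t+1)}-\theta^{(t)}\|^2\le12\varepsilon_g^2$ when*
$$
n=\widetilde O\left(\frac{p^2H^4G^2Cb^2}{\varepsilon_g^2}+\frac{\sqrt p\,(\mathsf d+p)H^7GCb^2}{\varepsilon_g}\right), \tag{5}
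$$
*where $\widetilde O$ also hides $\log(1/\delta)$.*

**Optimality.** App. C.5 of [HJ24] uses the data as an exploratory initial distribution. It shows that the added mass can trigger clipping and destroy the gradient signal, and it assumes all-policy coverage to prevent this. We keep the original initial distribution and inject only a small amount of mass.

For $\alpha\le1/(2H)$, construct $\mathcal M^\alpha$ by adding a waiting state $\bot_h$ to every layer, with one action and no reward. For $h\le H-2$, this state moves to a draw from $d_{h+1}^D$ with probability $\alpha$. In all other cases it moves to $\bot_{h+1}$. The initial and data distributions are $\frac12(d_0+\delta_{\bot_0})$ and $\frac12(d_h^D+\delta_{\bot_h})$.

Offline data for $\mathcal M^\alpha$ can be simulated by reserving half of each $\mathcal D_h$ for the injected states. Let $J^\alpha$ be twice the smooth-clipped return of $\mathcal M^\alpha$. Let $x_h^\theta,y_h^\theta$ be twice its clipped occupancies on the original states. Starting from $V_H^\theta=0$, define
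$$
q_h^\theta(s,\pi')=\sum_a\widetilde\pi_h'(a|s)\,\mathbb E[r+V_{h+1}^\theta(s')\mid s,a],\qquad V_h^\theta=\partial_x\sigma(x_h^\theta,c_h)\,q_h^\theta(\cdot,\pi_\theta).
$$
The one-step objective is $\mathcal B^\theta(\theta')=\sum_h\langle y_h^\theta,q_h^\theta(\cdot,\pi_{\theta'})\rangle$.

**Assumption 4.1.** For a comparator $\pi^*$ and every $\theta\in\Theta$:

1. (Policy completeness) Some $\theta^+\in\Theta$ has $q_h^\theta(s,\pi_{\theta^+})\ge\max\{q_h^\theta(s,\pi^*),q_h^\theta(s,\pi_\theta)\}$ for all $h,s$.
2. (One-step gradient domination) $\max_{\theta'\in\Theta}\mathcal B^\theta(\theta')-\mathcal B^\theta(\theta)\le m\max_{\theta'\in\Theta}\langle\nabla\mathcal B^\theta(\theta),\theta'-\theta\rangle$.

These are the counterparts for $J^\alpha$ of the two policy conditions in [HJ24, Prop. C.2]. For example, take directly parameterized tabular policies with action probabilities at least $1/G$. Both conditions hold, with $m=1$, for any comparator in the class, because states can be optimized separately and $\sigma$ is concave.

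**Theorem 4.1.** *Let $b\ge H$, $\varepsilon\le1$, $\alpha=\varepsilon/(2H^2)$, and $\varepsilon_g=\varepsilon^2/(1024\,mBC^{\mathbf s}H^2)$. Suppose $J^\alpha$ is $\beta$-smooth, Asms. 2.1 and 3.1 hold in $\mathcal M^\alpha$ throughout $\Theta$ with pseudodimension $\mathsf d$, and Asm. 4.1 holds. For any data distribution and $n$ as in Eq. (5), gradient ascent on $J^\alpha$ returns a policy $\widehat\pi$ such that, with probability at least $1-\delta$,*
$$J(\widehat\pi)\ge\widetilde J(\widehat\pi)\ge\widetilde J(\pi^*)-\varepsilon.$$
*If also $d_h^{\pi^*}\le\frac12C^{\mathbf s}d_h^D$ and $\pi^*\le\frac12C^{\mathbf a}\pi_h^D$ for all $h<H$, then $J(\widehat\pi)\ge J(\pi^*)-\varepsilon-2^{1-b}H$.*

Thus $b=\max\{H,\log_2(2H/\varepsilon)\}$ suffices to come within $2\varepsilon$ of a covered comparator.

## 5 Conclusion

We have determined the minimax sample complexity of smooth-clipped gradient estimation at small error, and shown that realizability suffices to attain it. Global convergence is also possible without all-policy coverage.

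Our results concern the explicit clipping family of [HJ24] with $b\ge2$ and equal thresholds. We do not treat every function allowed by their abstract clipping assumption. The optimal rate for $b<H$, the best lower-order term, and the necessity of the $\varepsilon^{-4}$ dependence in Thm. 4.1 remain open.

# Appendix

## A Related work

The clipped occupancy is due to [HCJ23]. Its smoothed version, Eq. (4), and the performance difference argument in App. C come from [HJ24]. We know of no earlier improvement of Eq. (1), and no earlier lower bound for this gradient.

For the unclipped return, [KU20] obtain an asymptotically efficient gradient estimator with variance of order $H^4/n$. They require coverage of the target policy and consistent estimates of the density ratio, the value function, and both derivatives. Step 5 extends their doubly robust construction to the nonlinear clipped flow. [NZJZW22] estimate the unclipped gradient with value-side function approximation and coverage.

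The closest work on removing completeness is [LK26], from which we take the idea of propagating ratio errors by KL data processing. Their fitted method projects onto a convex log-ratio class, and they also treat a coverage-stopped occupancy. They estimate ratios and returns. Our target is the gradient, and our classes need not be convex.

Debiasing by balancing against the errors of a single modeled function appears in [HW21]. Our critics satisfy a multiaccuracy condition [HKRR18]. Their construction follows defensive forecasting [VTS05], reductions from multicalibration to online learning [GJRR24; FP26], and online-to-batch conversion [GJNPR22]. The variance analysis adapts the total variance argument familiar from [AMK13] to critics that need not approximate value functions.

Restart distributions for policy optimization go back to [KL02]. Under single-policy coverage, [LZJ26] optimize parametric policies using a pessimistic value oracle and actor–critic compatibility. Thm. 4.1 uses occupancy classes and policy completeness, so the assumptions are not directly comparable.

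## B Proofs for Sec. 3

### B.1 Proof of Thm. 3.1

We use normalized units. The proof invokes Lem. D.1 at most $9pH$ times. All invocations succeed with probability at least $1-\delta/2$, and we work on this event. The target and output lie in $[-1,1]$, and $H^2b^2\zeta^2\lesssim b^2H^5C\iota\log n/n$. The theorem is therefore trivial if $Hb\zeta>1$, so assume $Hb\zeta\le1$.

Backward induction gives
$$
Y_h,Q_h,q_h,V_h\in[0,1-h/H],\qquad |\dot Y_h|,|\dot Q_h|\le b_{h+1},\qquad |\dot q_h|,|j_h|,|\dot V_h|\le b_h .
$$
Here we use $|\psi_h|\le1/H$ and the fact that $\dot V_h$ is $\widehat\kappa_h$ times a convex combination of $\dot q_h$ and $-j_h$. Every critic target is therefore in its stated interval, and $|\xi_h|\lesssim Cb$. The next lemma is proved in App. B.3.

**Lemma B.1.** *For every coordinate,*
$$
\Big|\sum_h\mathbb E_h[\xi_h]-\dot J\Big|\lesssim H^2b^2\zeta^2,\qquad \sum_h\mathbb E_h[\xi_h^2]\lesssim Cb^2 .
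$$

Condition on everything except the fold used in Step 5, and stack the coordinates. The sampling error is a sum of $nH$ independent centered vectors. Each has norm $O(\sqrt p\,Cb/n)$, and their second moments sum to $O(pCb^2/n)$. By Lem. D.3, with probability at least $1-\delta/2$ this error is
$$O\Big(\sqrt p\,b\sqrt{C\log(2/\delta)/n}+\sqrt p\,Cb\log(2/\delta)/n\Big).$$
The bias bound $O(\sqrt p\,H^2b^2\zeta^2)$ absorbs the second term. Projection cannot increase the error, and multiplying by $GH^2$ gives the stated bound. The pseudodimension claim is Lem. D.2. $\square$

### B.2 Guarantees for the fitted functions

Let $\widehat y_h=c_h\widehat w_h$. Define $\widehat{\mathbb P}_h$ like $\mathbb P_h$, with $\widehat y_h$ in place of $y_h$, and let $\bar x_{h+1}$ be its next-state marginal. Then $\widehat{\mathbb P}_h[f]=\mathbb E_h[\widehat\rho_hf]$.

For finite measures, define
$$D^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2,\qquad \mathrm{KL}(\mu\|\mu')=\sum\mathrm{kl}(\mu\|\mu'),\qquad \mathrm{kl}(u\|v)=u\log(u/v)-u+v.$$
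Both divergences are nonincreasing under substochastic kernels, and $D^2\le\min\{\mathrm{KL}(\mu\|\mu'),\|\mu-\mu'\|_1\}$. For $|f|\le1$,
$$
\|f\|_{\mu'}\le\|f\|_\mu+D,\qquad |\langle\mu'-\mu,f\rangle|\le2D\|f\|_\mu+D^2. \tag{6}
$$
The first inequality is the triangle inequality. The second follows from Cauchy–Schwarz and $\mu'-\mu=2\sqrt\mu(\sqrt{\mu'}-\sqrt\mu)+(\sqrt{\mu'}-\sqrt\mu)^2$.

**Lemma B.2** (Weights)**.** *For all $h$, $D(\widehat y_h,y_h)\lesssim\zeta$. Consequently, $D(\widehat{\mathbb P}_h,\mathbb P_h)\lesssim\zeta$ and $D(\bar x_{h+1},x_{h+1})\lesssim\zeta$.*

*Proof.* We compare with a floored version of the truth. Let $y_0^\circ=y_0$. For $h\ge1$, let
$$w^\circ=\max(\varphi(\eta_h),n^{h-H}),\qquad y_h^\circ=c_hw^\circ,$$
and let $x_h^\circ$ be the image of $y_{h-1}^\circ$ under $\widetilde\pi_{h-1}$ and $P$. Set $K_h=\mathrm{KL}(\widehat y_h\|y_h^\circ)$ and $\tau=1/(2H)$.

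Fix a round of Step 1 and drop the subscript $h$. Write $w=e^{f_k}$, $\kappa_k=(1-w^b)^{1/b}$, and $t=\log(w/w^\circ)$. Then $|t|\le H\log n$. We establish three inequalities.

First, $e^{-u}-1+u\ge u^2/(2+|u|)$ for all real $u$. Since
$$\mathrm{kl}(cw\|y^\circ)=cwt-y^\circ(e^t-1)=cw(t-1+e^{-t}),$$
the choice of $\lambda$ gives
$$
cw(t-\lambda t^2)\ge(1-\tau)\,\mathrm{kl}(cw\|y^\circ)+y^\circ(e^t-1). \tag{7}
$$

Second, let $\Lambda(u)=\log(\tau+(1-\tau)e^u)$. We have $\Lambda(0)=0$, $\Lambda'(0)=1-\tau$, and $\Lambda''(u)\ge\tau(1-\tau)e^{-|u|}$. Integrating twice and using the same elementary inequality gives $\Lambda(t)\ge(1-\tau)(t+\lambda t^2)$. Fenchel's inequality $\bar x\Lambda\le\mathrm{kl}(\bar x\|x^\circ)+x^\circ(e^\Lambda-1)$ then yields
$$
\bar x(t+\lambda t^2)\le\frac{\mathrm{kl}(\bar x\|x^\circ)}{1-\tau}+x^\circ(e^t-1). \tag{8}
$$

Third, $(\kappa_kx-y^\circ)(e^t-1)\le0$ pointwise. If $t\ge0$, then $w\ge\varphi(\eta)$, so $\kappa_kx\le y\le y^\circ$. If $t<0$, then $w^\circ$ exceeds the floor, so $y^\circ=y$ and $\kappa_k\ge\kappa(\eta)$. Moreover, $x^\circ\ge x$, $\|x^\circ-x\|_1\le Cn^{h-1-H}$, and $e^t\le n^{H-h}$. Hence
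$$
\langle\kappa_kx^\circ-y^\circ,e^t-1\rangle\le C/n. \tag{9}
$$

By Lem. D.1(a), the average over rounds of
$$\langle cw,t-\lambda t^2\rangle-\langle\kappa_k\bar x,t+\lambda t^2\rangle$$
is at most $O(\zeta^2/H)$. Apply Eqs. (7)–(9), multiplying Eq. (8) by $\kappa_k\le1$. Convexity of KL and $\mathrm{KL}(\bar x\|x^\circ)\le K_{h-1}$ give
$$(1-\tau)K_h\le K_{h-1}/(1-\tau)+O(\zeta^2/H).$$
Since $K_0=0$ and $(1-\tau)^{-2H}\le4$, we obtain $K_h\lesssim\zeta^2$. Finally, $\|y_h^\circ-y_h\|_1\le C/n\le\zeta^2$, and $D$ satisfies the triangle inequality. $\square$

**Lemma B.3** (Shares and scores)**.** *For all $h$,*
$$\|\widehat\eta_h-\eta_h\|_{x_h+c_h}\lesssim\zeta,\qquad \|\widehat g_h-g_h\|_{x_h}+\|\widehat\gamma_h-\gamma_h\|_{\mathbb P_h}\lesssim Hb\zeta .$$

*Proof.* In Step 2, let $\Delta_k=f_k-\eta_h$. Since $\eta c=(1-\eta)x$, Lem. D.1 gives
$$
\frac1n\sum_k\Big(\|\Delta_k\|_{c+\bar x}^2+4\langle x-\bar x,(1-\eta)\Delta_k\rangle\Big)\lesssim\zeta^2 .
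$$
By Eq. (6), the inner product is $O(\zeta\|\Delta_k\|_{\bar x}+\zeta^2)$. Hence $\frac1n\sum_k\|\Delta_k\|^2_{c+\bar x}\lesssim\zeta^2$. Jensen's inequality and Eq. (6) prove the first claim.

Direct differentiation gives
$$
\varphi'=\kappa^{b-1}(\varphi+\kappa)^2,\qquad \kappa'=-\varphi^{b-1}(\varphi+\kappa)^2. \tag{10}
$$
Thus $\varphi$ and $\kappa$ are 4-Lipschitz, and $\chi$ is $4b$-Lipschitz. Writing $a_h=\|\widehat g_h-g_h\|_{x_h}$, we get
$$\|\widehat\gamma_h-\gamma_h\|_{\mathbb P_h}\le a_h+O(b\zeta). \tag{11}$$

In Step 3, let $\Delta_k=(f_k-g_h)(s')$ and $F_k=\Delta_k(f_k(s')-\widehat\gamma_{h-1})-\lambda\Delta_k^2$. Set $u^2=\frac1n\sum_k\|\Delta_k\|_{x_h}^2\ge a_h^2$. Lem. D.1(a) bounds the average of $\widehat{\mathbb P}_{h-1}[F_k]$ above by $O(\zeta^2)$. Since $|F_k|\le4|\Delta_k|\le8$, Eq. (6) bounds the average of $\mathbb P_{h-1}[F_k]$ above by $O(\zeta u+\zeta^2)$.

On the other hand, Eq. (4) gives $\mathbb P_{h-1}[\Delta_k(g_h(s')-\gamma_{h-1})]=0$. By Cauchy–Schwarz and Eq. (11), the same average is at least $(1-\lambda)u^2-u(a_{h-1}+O(b\zeta))$. Therefore
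$$a_h\le u\le a_{h-1}/(1-\lambda)+O(b\zeta).$$
Unrolling from $a_0=0$, with $(1-\lambda)^{-H}\le2$, proves the second claim. $\square$

**Lemma B.4** (Critics)**.** *Let $Q=\mathrm{Critic}_h(Y,I)$ and fix $t\in\mathcal T_h$. Then*
$$
\widehat{\mathbb P}_h[Q(Q-Y)]\le O(1/H),\qquad |\mathbb E_h[Z_ht(Y-Q)]|\lesssim\lambda\,\mathbb E_h[Z_ht^2]+\zeta^2 .
$$

*Proof.* Because $Y\in I$, the projection defining $q_k$ implies $f_k(Y-q_k)\le\zeta^2\widehat w_hq_k(Y-q_k)$. Substitute this into Lem. D.1(b), and use convexity of $q\mapsto q(q-Y)$. The result is
$$
\mathbb E_h[Z_ht(Y-Q)]+\zeta^2\,\widehat{\mathbb P}_h[Q(Q-Y)]\le\lambda\,\mathbb E_h[Z_ht^2]+O(\zeta^2/H).
$$
The comparator $0$ gives the first claim. The comparators $\pm t$ give the second, since $Q(Q-Y)\ge-1/4$ and $\widehat{\mathbb P}_h[1]\lesssim1$. $\square$

### B.3 Proof of Lem. B.1

**Bias.** The class $\mathcal T_h$ contains $t_1=\varphi(\eta_h)-\widehat w_h$ and $t_2=\varphi(\eta_h)\gamma_h-\widehat w_h\widehat\gamma_h$. By Lems. B.2 and B.3,
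$$
\mathbb E_h[Z_ht_1^2]\le4D^2(\widehat y_h,y_h)\lesssim\zeta^2,\qquad
\mathbb E_h[Z_ht_2^2]\lesssim\zeta^2+\|\widehat\gamma_h-\gamma_h\|^2_{\mathbb P_h}\lesssim H^2b^2\zeta^2 .
$$
Apply Lem. B.4 to $\dot Q_h$ with $t_1$ and to $Q_h$ with $t_2$. Since $\lambda\le H^{-2}$,
$$
\mathbb E_h[\xi_h]=\langle c_h,\dot U_h\rangle+\mathbb P_h\big[\dot Y_h-\dot Q_h+\gamma_h(Y_h-Q_h)\big]+O(b^2\zeta^2).
$$
At $h=0$ this holds without error, because the weights are exact. The definitions and Eq. (4) give
$$
\begin{aligned}
\mathbb P_h[\dot Y_h+\gamma_hY_h]&=\mathbb P_h[\gamma_hr]+\langle x_{h+1},\dot V_{h+1}\rangle+\langle\dot x_{h+1},V_{h+1}\rangle,\\
\mathbb P_h[\dot Q_h+\gamma_hQ_h]&=\langle y_h,\dot q_h\rangle+\langle\dot y_h,q_h\rangle .
\end{aligned}
$$
Both $V$ and $\dot V$ vanish at layers $0$ and $H$. Summing over $h$ therefore yields
$$
\sum_h\mathbb E_h[\xi_h]-\dot J=\sum_{h,s}\mathcal R_h(s)+O(Hb^2\zeta^2),\qquad
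\mathcal R=x\dot V+\dot xV+c\dot U-y\dot q-\dot yq .
$$

We show that $\mathcal R$ is of second order. Let $A=\kappa^{b+1}$ and $\bar A=\varphi^{b+1}$. By Eq. (10) and $b\ge2$, both derivatives are $O(b)$ and $A'$ is $O(b^2)$-Lipschitz. Since $u=\varphi(u)/(\varphi(u)+\kappa(u))$, we also have
$$
uA'(u)=-(b+1)\big[\chi(1-\chi)(\varphi+\kappa)\big](u)=-(1-u)\bar A'(u). \tag{12}
$$
Put $\nu=x+c$ and $e=\widehat\eta-\eta$. Then
$$y=A(\eta)x+\bar A(\eta)c,\qquad \dot y=A(\eta)xg,\qquad \widehat\varphi c-\widehat\kappa x=\nu(\widehat\varphi+\widehat\kappa)e.$$
Substituting these identities and Eq. (12) gives
$$
\begin{aligned}
\mathcal R={}&\nu\dot q\,\big[(A(\widehat\eta)-A(\eta))\eta+(\bar A(\widehat\eta)-\bar A(\eta))(1-\eta)\big]\\
&+\nu q\,\big[(A(\widehat\eta)-A(\eta))\eta g-A'(\widehat\eta)\,e\,\widehat\eta\,\widehat g\big].
\end{aligned}
$$
By Eq. (12), the first bracket equals $\int_\eta^{\widehat\eta}(A'-\bar A')(u)(\eta-u)\,du=O(be^2)$. The second bracket equals
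$$
\big(A(\widehat\eta)-A(\eta)-A'(\widehat\eta)e\big)\eta g+A'(\widehat\eta)\,e\,(\eta g-\widehat\eta\widehat g)
=O\big(b^2e^2+b\eta|e||\widehat g-g|\big).
$$
Lem. B.3 now gives
$$\sum_s|\mathcal R_h(s)|\lesssim b^2\|e\|_\nu^2+b\|e\|_x\|\widehat g-g\|_x\lesssim Hb^2\zeta^2.$$
Summing over $h$ proves the bias bound.

**Variance.** Since $\zeta\le1/H$, Lems. B.2 and B.3 imply
$$\|\widehat{\mathbb P}_h-\mathbb P_h\|_1+\|\widehat\kappa_hx_h-y_h\|_1\lesssim1/H.$$
Define
$$
T_h=\widehat{\mathbb P}_h[(Y_h-Q_h)^2],\qquad S_h=\langle y_h,(1-\widehat\chi_h)q_h^2\rangle,
$$
and define $\dot T_h,\dot S_h$ in the same way from $\dot Y_h,\dot Q_h,\dot q_h$.

Use $(Y-Q)^2=Y^2-Q^2+2Q(Q-Y)$ and the first claim of Lem. B.4, which is trivial at $h=0$. Since $Y_h^2\le V_{h+1}^2+3/H$ and $\sum_a\widetilde\pi_hQ_h^2\ge q_h^2$,
$$
T_h\le\|V_{h+1}\|^2_{x_{h+1}}-\|q_h\|^2_{y_h}+O(1/H).
$$
Also $V_h^2\le\widehat\kappa_h\widehat\chi_hq_h^2$, so
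$$\|V_h\|^2_{x_h}\le\|q_h\|^2_{y_h}-S_h+O(1/H).$$
Adding these inequalities and telescoping gives $\sum_h(T_h+S_h)\lesssim1$.

The same calculation applies to the second critic. Using $|\dot q_h-\sum_a\widetilde\pi_h\dot Q_h|\le1/H$, we get
$$
\dot T_h\le\|\dot V_{h+1}\|^2_{x_{h+1}}-\|\dot q_h\|^2_{y_h}+O(b^2/H).
$$
By convexity, $\dot V^2\le\widehat\kappa(\widehat\chi\dot q^2+(1-\widehat\chi)j^2)$. Since $j^2\le(b+1)^2q^2$,
$$
\|\dot V_h\|^2_{x_h}\le\|\dot q_h\|^2_{y_h}-\dot S_h+(b+1)^2S_h+O(b^2/H).
$$
Telescoping again gives $\sum_h(\dot T_h+\dot S_h)\lesssim b^2$.

Finally, $c\widehat\varphi^2\le2y+32ce^2$, so $\|\dot U_h\|^2_{c_h}\lesssim\dot S_h+b^2S_h+b^2\zeta^2$. Since $\widehat\rho_h\le C$ and $|\widehat\gamma_h|\le2$,
$$
\sum_h\mathbb E_h[\xi_h^2]\lesssim C\sum_h\big(\|\dot U_h\|_{c_h}^2+\dot T_h+T_h\big)\lesssim Cb^2.\qquad\square
$$

### B.4 Proof of Thm. 3.2

We use the original units and evaluate at $\theta=0$. Each layer has a live state $u_h$ and a dead state. Dead states lead to dead states and earn nothing. The process starts at $u_0$.

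Unless specified below, $d_h^D=\delta_{u_h}$, both $\pi_\theta$ and $\pi^D$ are uniform on $\{0,1\}$, and both actions move $u_h$ to $u_{h+1}$. Unassigned probability goes to the dead state. Let $k=\lfloor H/3\rfloor$. The two instances are indexed by $z\in\{1,1+\tau\}$, where $\tau\le1/b$.

- For $h<k$, let $\pi_\theta(0|u_h)=(1+e^{-G\sum_i\theta^i})^{-1}$ and $\pi_h^D(1|u_h)=1/(2C^{\mathbf a})$. This satisfies Asm. 2.1.
- At layer $k$, let $d_k^D(u_k)=2/C^{\mathbf s}$ and $\pi_k^D(1|u_k)=1/C^{\mathbf a}$. Action $0$ leads to the dead state. Action $1$ reaches $u_{k+1}$ with probability $z/2$.
- At $\theta=0$ we then have $x_{k+1}(u_{k+1})=m_0z$, where $m_0\le1/4$ does not depend on $z$. Set $d_{k+1}^D(u_{k+1})=m_0/C^{\mathbf s}$.
- The reward is $1$ on entering $u_h$ for $h\ge k+2$, and $0$ otherwise.

If $x\le c$, clipping retains a fraction $\kappa\ge2^{-1/b}$. If $x\le c/2$, then also $\chi\ge1-2^{-b}$. Since $b\ge H$, a product of at most $2H$ factors of the first kind is at least $1/4$. A product of at most $H$ factors of the second kind is at least $1/2$. In particular, $m_0\ge1/16$.

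For $h<k$, the slope $\partial_x\sigma$ is at most $1/2$ for action $1$. For action $0$ it is at least $(1+3^{-b})^{-2}\ge3/4$. Because $\partial_i\pi_\theta(0|u_h)=G/4$, we have $\partial_i\log\sum_a\widetilde\pi_h(a|u_h)\ge G/16$. Eq. (4) therefore gives
$$\Gamma:=\partial_i\log x_{k+1}(u_{k+1})\ge kG/32,$$
and $\Gamma$ does not depend on $i$ or $z$.

The return is $\Phi(y_{k+1}(u_{k+1}))$ for a concave function $\Phi$ that does not depend on $z$ or $\theta$. The product bounds give $\Phi'\ge(H-k-1)/8$ on $[0,1]$. Thus
$$
\partial_i\widetilde J_z=\Gamma\,m_0\,f(z)\,\Phi'\big(m_0\sigma(z,1)\big),\qquad f(z)=z(1+z^b)^{-1-1/b}.
$$
Since $f(1)\ge1/4$, we have $\partial_i\widetilde J_1\gtrsim GH^2$. For $z\ge1$,
$$\frac{d\log f}{d\log z}=1-\frac{(b+1)z^b}{1+z^b}\le-\frac{b-1}2,$$
and the factor $\Phi'$ is nonincreasing in $z$. It follows that
$$\partial_i\widetilde J_{1+\tau}\le(1+\tau)^{-(b-1)/2}\,\partial_i\widetilde J_1\le(1-b\tau/16)\,\partial_i\widetilde J_1.$$
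The two gradients are therefore at distance at least $c_1\sqrt p\,GH^2b\tau$, for an absolute constant $c_1>0$.

Take $\tau=3\varepsilon/(c_1\sqrt p\,GH^2b)$, which is at most $1/b$ if $c_0=c_1/3$. An $\varepsilon$-accurate estimator then identifies $z$. The instances differ only at $(u_k,1)$, which has data probability $2/C$. The KL divergence between their datasets is thus at most $2n\tau^2/C$.

The Bretagnolle–Huber inequality [Tsy09, Lem. 2.6] says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $n\ge C\log(1/(4\delta))/(2\tau^2)$, which proves the theorem. $\square$

## C Proofs for Sec. 4

**Proof of Cor. 4.1.** The net can be chosen with at most $(1+4\beta B/\varepsilon_g)^p$ points. Apply Thm. 3.1 at each point with accuracy $\varepsilon_g/2$ and take a union bound. With $n$ as in Eq. (5), smoothness then ensures that every gradient used has error at most $\varepsilon_g$.

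We analyze any $\beta$-smooth objective $f$ with values in $[0,2H]$. Let $v_t=\beta(\theta^{(t+1)}-\theta^{(t)})$. The projection satisfies
$$
\langle\widehat\nabla_t-v_t,\theta'-\theta^{(t+1)}\rangle\le0\qquad\text{for all }\theta'\in\Theta. \tag{13}
$$
Taking $\theta'=\theta^{(t)}$ and using smoothness gives
$$\beta\big(f(\theta^{(t+1)})-f(\theta^{(t)})\big)\ge\tfrac12\|v_t\|^2-\varepsilon_g\|v_t\|\ge\tfrac14\|v_t\|^2-\varepsilon_g^2.$$
Summing yields $\frac1T\sum_t\|v_t\|^2\le8\beta H/T+4\varepsilon_g^2\le12\varepsilon_g^2$. $\square$

For the returned iterate $\widehat\theta=\theta^{(t+1)}$, Eq. (13) and smoothness also give
$$
\max_{\theta'\in\Theta}\langle\nabla f(\widehat\theta),\theta'-\widehat\theta\rangle\le2B(2\|v_t\|+\varepsilon_g)\le16B\varepsilon_g. \tag{14}
$$

**Proof of Thm. 4.1.** By homogeneity of $\sigma$, the doubled occupancies on the original states satisfy $x_0^\theta=d_0$, $y_h^\theta=\sigma(x_h^\theta,c_h)$, and, for $h\le H-2$,
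$$
x_{h+1}^\theta=\sum_{s,a}y_h^\theta(s)\widetilde\pi_h(a|s)P(\cdot|s,a)+\alpha_{h+1}d^D_{h+1}.
$$
The injected masses $\alpha_h$ do not depend on the policy. They lie in $[\alpha/8,\alpha]$, because the waiting chain retains at least a fraction $(1-\alpha)^H2^{-2H/b}\ge1/8$ of its mass. It follows that
$$
\tfrac{\alpha}{16}\,d_h^D\le y_h^\theta\le C^{\mathbf s}d_h^D. \tag{15}
$$
Since $\sigma$ is nondecreasing and 1-Lipschitz, injection increases the layer-$h$ occupancy pointwise, and by at most $h\alpha$ in total. Hence
$$
\widetilde J\le J^\alpha\le\widetilde J+\alpha H^2\le2H. \tag{16}
$$
Both bounds hold for every policy.

Fix $\theta$ and drop its superscript. Let $x',y'$ be the doubled occupancies of another policy $\pi'$. The injected masses cancel in $x'-x$. So the difference in step-$h$ rewards, plus $\langle x'_{h+1}-x_{h+1},V_{h+1}\rangle$, equals $\langle y_h',q_h(\cdot,\pi')\rangle-\langle y_h,q_h(\cdot,\pi_\theta)\rangle$. Subtracting $\langle x_h'-x_h,V_h\rangle$ and summing gives
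$$
\begin{aligned}
J^\alpha(\pi')-J^\alpha(\pi_\theta)={}&\sum_h\langle y_h',\,q_h(\cdot,\pi')-q_h(\cdot,\pi_\theta)\rangle\\
&+\sum_h\big\langle y_h'-y_h-\partial_x\sigma(x_h,c_h)(x_h'-x_h),\,q_h(\cdot,\pi_\theta)\big\rangle .
\end{aligned}
$$
The second sum is nonpositive, by concavity of $\sigma$ and $q_h\ge0$. Its derivative vanishes at $\pi'=\pi_\theta$, so $\nabla J^\alpha(\pi_\theta)=\nabla\mathcal B^\theta(\theta)$.

Take $\pi'=\pi^*$. By policy completeness, the integrand in the first sum is at most the nonnegative function $q_h(\cdot,\pi_{\theta^+})-q_h(\cdot,\pi_\theta)$. Eq. (15) lets us replace $y_h'$ by $(16C^{\mathbf s}/\alpha)y_h$. Therefore
$$
J^\alpha(\pi^*)-J^\alpha(\pi_\theta)\le\frac{16C^{\mathbf s}}\alpha\big(\mathcal B^\theta(\theta^+)-\mathcal B^\theta(\theta)\big)
\le\frac{16mC^{\mathbf s}}\alpha\max_{\theta'\in\Theta}\langle\nabla J^\alpha(\pi_\theta),\theta'-\theta\rangle .
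$$
Apply Thm. 3.1 in $\mathcal M^\alpha$ and double its output, so that Eq. (14) holds for $f=J^\alpha$. At $\widehat\theta$, the right side above is at most $256mBC^{\mathbf s}\varepsilon_g/\alpha=\varepsilon/2$. Eq. (16) and $\alpha H^2=\varepsilon/2$ prove the first claim.

Under the additional coverage condition, each of the $2H$ clipping operations for $\pi^*$ retains at least a fraction $(1+2^{-b})^{-1/b}\ge1-2^{-b}/b$. Since $b\ge H$, this gives $\widetilde J(\pi^*)\ge(1-2^{1-b})J(\pi^*)$, which proves the second claim. $\square$

## D Probabilistic Tools

In each oracle run, round $k$ draws a fresh sample, and its weight and label are functions of that sample and the past. Let $\overline{\mathbb E}$ denote the average over rounds of the conditional expectation given the past. Step 2 uses $M=1$. Steps 1, 3, and 4 use $M=4/\lambda$.

**Lemma D.1.** *Fix $f$ in the oracle's class and let $\Delta=f_k-f$. With probability at least $1-2\delta_0$,*
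$$
\overline{\mathbb E}\big[\omega(\Delta^2+4\Delta(f-\ell))\big]\le O(CM^2\iota/n).
$$
*When $M=4/\lambda$, this has two consequences.*

*(a) If $\ell=f_k-e/\lambda$, then $\overline{\mathbb E}[\omega(\Delta e-\lambda\Delta^2)]\le O(\zeta^2/H)$.*

*(b) If $\ell=e/\lambda$, then $\overline{\mathbb E}[\omega((f-f_k)e-\lambda f^2)]\le O(\zeta^2/H)$.*

*Proof.* The round's regret is $X_k=\omega(\Delta^2+2\Delta(f-\ell))$. It satisfies $|X_k|\le8CM^2$ and $X_k^2\le16CM^2\omega\Delta^2$. Let $a=1/(32CM^2)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$
\mathbb E[e^{-aX_k}\mid\text{past}]\le\exp\big(-a\,\mathbb E[X_k-\omega\Delta^2/2\mid\text{past}]\big).
$$
Markov's inequality for the associated exponential supermartingale gives, with probability at least $1-\delta_0$,
$$n\,\overline{\mathbb E}[X_k-\omega\Delta^2/2]\le\sum_kX_k+a^{-1}\log(1/\delta_0).$$
The regret guarantee proves the first claim. For (a) and (b), substitute the label and multiply by $\lambda/4$. Part (b) also uses $\Delta^2+4\Delta f\ge-4f^2$. $\square$

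**Lemma D.2.** *If the classes in Asm. 3.1 have pseudodimension at most $\mathsf d$, then the reserved fold suffices to implement all oracles with $\mathsf R\lesssim\mathsf d\log n+\log(1/\delta_0)$.*

*Proof.* Let $L=\mathsf d\log n+\log(1/\delta_0)$. First consider a $[-M,M]$-valued class of pseudodimension at most $\mathsf d$. Draw $n$ auxiliary inputs from the oracle's input distribution. Round the function values on these inputs to a grid of mesh $M/n$. Sauer's lemma, applied to the $O(n^2)$ input–threshold pairs, gives $n^{O(\mathsf d)}$ patterns. Keep one representative per pattern, and run exponentially weighted averaging on the representatives.

Fix $f$ and let $f^\circ$ be its representative. As $f'$ ranges over the class, the set families $\{f'>f+M/n\}$ and $\{f'<f-M/n\}$ each have VC dimension at most $\mathsf d$. By the ε-net theorem [HW87], with probability at least $1-\delta_0/6$, every such set that misses the auxiliary sample has probability $O(L/n)$. This applies to both sets for $f'=f^\circ$.

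By a Chernoff bound, with further failure probability $\delta_0/6$, we have $|f^\circ-f|\le M/n$ on all but $O(L)$ rounds. The cumulative losses of $f$ and $f^\circ$ therefore differ by $O(CM^2L)$.

The classes in Steps 1–3 are monotone transforms of $\mathcal E_h$ or $\mathcal G_h$, so their pseudodimension is at most $\mathsf d$. Each of the five formulas defining $\mathcal T_h$ is an $O(1)$-Lipschitz function of $(\varphi(u),\chi(u),f)$. Each of these three arguments ranges over a class of pseudodimension at most $\mathsf d$. Discretizing them separately gives the same bound. $\square$

**Lemma D.3** (Vector Bernstein inequality; see [Pin94, Thm. 3.4])**.** *Let $X_i$ be independent centered Euclidean vectors with $\|X_i\|\le a$ and $\sum_i\mathbb E\|X_i\|^2\le v$. With probability at least $1-\delta$,*
$$\Big\|\sum_iX_i\Big\|\lesssim\sqrt{v\log(2/\delta)}+a\log(2/\delta).$$
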